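\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\hel}{\mathrm{hel}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\E}{\mathbb{E}}

\title{How Many Sources Are Needed\\ to Undo Random Naming Mistakes?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knowledge bases may conflict only because their sources give the wrong names to the variables. We study how many sources are needed to undo such mistakes exactly. Independent sources hold the same propositional base over $n$ variables. Each selects every variable with a known constant probability $\eps<1$ and shuffles the selected names at random. We prove that, for every base and every fixed $p\in(\eps,1)$, recovery takes at most $O(n\log n)$ times as many sources as it takes at rate $p$ when the sources declare which variables they selected. This holds whenever the latter number is at most $\frac13\exp(n^\kappa)$, where $\kappa>0$ depends on $\eps$ and $p$.

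It follows that every CNF or DNF of polynomial size is recovered from polynomially many sources, at every constant rate below one. So is the conjunction of several pairwise non-isomorphic such bases, each held by that many sources. The polynomial bound fails for formulae of depth three. The results concern the number of sources, not running time.
\end{abstract}

\section{Introduction}

Belief merging is usually justified by minimal change: the result should stay close to what the sources say \cite{KP}. Liberatore \cite{Lib} proposed a different starting point. Each source distorts a correct knowledge base by making mistakes, and the merger should undo the mistakes and conjoin what is left. The mistakes he studies most closely concern names. They leave a base \emph{locally correct}: it is true under the meaning its owner gives to the variables, and misleads only when combined with others.

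Such a merger should entail nothing that the original bases do not entail, and ideally everything they do. Liberatore shows, by an example with two sources, that his operator has neither property. In this paper we ask whether more sources make both attainable, and how many are needed. The answer depends on the base.

\begin{example}\label{panel}
Several technicians describe the same panel of $g$ switches. Switch $i$ has two lamps $x_i$ and $y_i$, exactly one of which is lit, and an even number of $x_1,\ldots,x_g$ are lit. Every technician knows this, but mixes up a random tenth of the labels.

It is easy to find out which lamps belong to the same switch, as the right pairs are reported most often. The parity is much harder. A technician who exchanges $x_1$ and $y_1$ reports an odd number, and is right in her own terms. As soon as both labels of one switch are among those she mixed up, her report says nothing about the parity. This almost always happens, and exponentially many reports are needed.
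\end{example}

The obstacle in the example would remain if each technician declared which labels she had mixed up. Real sources make no such declaration, so the merger also has to cope with wrong names that look right. Our main result is that this second obstacle costs little, whatever the base.

Let $m_\eps(S)$ be the number of sources needed to recover a base $S$ over $n$ variables when names are randomly shuffled at rate $\eps$. Let $m^*_\eps(S)$ be the number needed when the shuffled sets are declared. For all constants $0<\eps<p<1$ there is $\kappa>0$ such that
\[
m^*_\eps(S)\;\le\; m_\eps(S)\;\le\; O(n\log n)\cdot m^*_p(S)
\qquad\text{whenever } m^*_p(S)\le \tfrac13\exp(n^\kappa)
\]
(Theorem~\ref{main}). One merging operator attains the upper bound for all bases. It only depends on the models of the reports, not on their syntax.

For a base with $s$ clauses, of any width, the operator needs $O(sn\log n)$ sources if $\eps<1/2$, and a number polynomial in $n$ and $s$ for every constant $\eps<1$. Here $s$ may be as large as $\exp(n^\kappa)$, for some $\kappa>0$. If the sources hold several pairwise non-isomorphic bases of this kind, each with enough holders, the operator returns exactly their conjunction with high probability (Theorem~\ref{cnf}). In contrast, polynomial-size formulae of depth three may need $n^{\Omega(\log n)}$ sources, and those of unrestricted depth exponentially many (Theorem~\ref{lower}).

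Merging as a way of finding the truth has been studied for sources that share a vocabulary but may be wrong about the facts \cite{EKM,SB}. We know of no earlier bound on the number of sources under naming mistakes. Our random renamings are an instance of the symmetric noise of De, O'Donnell and Servedio \cite{DOS}. They learn mixtures of rankings, and see the whole noisy permutation. Here it is seen only up to the symmetries of the base, which may form a complicated group.

Errors and erasures have been compared in other settings. For binary linear codes, decoding erasures implies decoding errors at a smaller rate \cite{HSS}. For arbitrary distributions on $n$-bit strings there is no such relation: at constant accuracy, the number of samples is independent of $n$ under erasures and is $\exp(\Theta(n^{1/3}))$ under errors \cite{PSW}. Our proof therefore has to exploit the group of symmetries. It uses the structure of permutation groups, including consequences of the classification of finite simple groups, to discard most wrong names. The remaining ones are handled by the threshold theorem of Park and Pham \cite{PP}. The bound for clauses adds an analytic argument from population recovery \cite{MS,PSW}.

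We make three simplifications. Mistakes are one-to-one renamings; they are uniformly random at a known rate; and the computational cost of merging is ignored.

\section{A Model of Naming Mistakes}

Let $X$ be a set of $n\ge2$ variables. A base is a formula over $X$, which need not mention all of $X$. Equivalent formulae are identified throughout. A \emph{renaming} is a permutation $\tau$ of $X$, and $\tau S$ results from replacing each $x$ with $\tau x$ in $S$. The bases $S$ and $\tau S$ are \emph{isomorphic}. A permutation \emph{fixes} a set if it fixes each of its points, and \emph{preserves} the set if it maps it to itself.

\begin{definition}
A \emph{kept set of rate $\eps$} is a random set $A\subseteq X$ that omits each variable independently with probability $\eps$. A source of rate $\eps$ that holds $S$ draws such a set, draws $\sigma$ uniformly among the renamings that fix $A$, and reports $\sigma S$. A \emph{declaring} source reports $A$ as well. Different sources act independently.
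\end{definition}

Both kinds of naming mistake occur. Two sources may use one name for different variables, and different names for one variable. A report is always locally correct, since it is isomorphic to $S$.

\begin{definition}
$m_\eps(S)$ is the least $m\ge1$ for which some merging procedure has the following property: for every $S'$ isomorphic to $S$, given the reports of $m$ sources of rate $\eps$ that hold $S'$, it returns $S'$ with probability at least $2/3$. The number $m^*_\eps(S)$ is defined in the same way for declaring sources.
\end{definition}

Both numbers will be bounded in terms of a combinatorial quantity.

\begin{definition}
A set $A$ \emph{separates} $S$ from $S'$ if no renaming that fixes $A$ turns $S'$ into $S$. The probability that a kept set of rate $p$ does so is $\sep_p(S,S')$. Its minimum over all $S'\neq S$ isomorphic to $S$ is $\sep_p(S)$; this is $1$ if there is no such $S'$.
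\end{definition}

\begin{lemma}\label{easy}
$1/(3\,\sep_\eps(S))\le m^*_\eps(S)\le m_\eps(S)$.
\end{lemma}

\begin{proof}
If $S=\tau S'$ and $\tau$ fixes $A$, then $\sigma\tau$ and $\sigma$ have the same distribution given $A$. Hence so have $\sigma S$ and $\sigma S'$. The total variation distance between $m$ declared reports of $S$ and of $S'$ is therefore at most $m\cdot\sep_\eps(S,S')$. Success on both bases requires it to be at least $1/3$. The second inequality holds because declarations can be ignored.
\end{proof}

\section{The Likelihood Merging Operator}

Minimal change prescribes the conjunction of the reports whenever it is consistent and meets the given constraints \cite{KP,Lib}. This rule has to be given up. If all sources hold $x_1$, the reports are positive literals. Their conjunction is consistent, but the probability that it equals $x_1$ tends to zero as sources are added.

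We keep the scheme of \cite{Lib}, which is to correct the reports, disjoin equally plausible corrections, and conjoin. Corrections are ranked by likelihood. Let $P_S(K)$ be the probability that a source of rate $\eps$ holding $S$ reports $K$.

\begin{definition}
The \emph{likelihood merging operator} splits the reports into isomorphism classes. For each class $K_1,\ldots,K_m$ it takes the disjunction of the bases $S$ that maximize $\prod_iP_S(K_i)$. It returns the conjunction of these disjunctions.
\end{definition}

We measure the difference between two distributions by the squared Hellinger distance $\hel(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2=1-\sum\sqrt{PQ}$. By the Cauchy--Schwarz inequality, every event $E$ satisfies
\begin{equation}\label{event}
\hel(P,Q)\ge\tfrac12\big(\sqrt{P(E)}-\sqrt{Q(E)}\big)^2\ge\tfrac18\big(P(E)-Q(E)\big)^2 .
\end{equation}

\begin{lemma}\label{ml}
Suppose that $\hel(P_S,P_{S'})\ge\lambda$ for all $S'\ne S$ isomorphic to $S$. Given $m$ reports of $S$, the operator returns $S$ except with probability at most $n!\exp(-\lambda m)$. For each $n$ and $\eps$, some $\lambda>0$ meets the hypothesis for all $S$.
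\end{lemma}

\begin{proof}
Apply Markov's inequality to the square root of the likelihood ratio. It shows that $S'$ is at least as likely as $S$ with probability at most $(1-\lambda)^m$. There are at most $n!$ bases $S'$.

For the last claim, take the Euclidean space with the bases over $X$ as an orthonormal basis. Averaging over the renamings that fix $A$ is an orthogonal projection, and is the identity for $A=X$. The linear map $S\mapsto P_S$ is a positive combination of these projections. It is positive definite, hence injective, and there are only finitely many bases.
\end{proof}

What remains is a question on permutation groups. Let $G=\{\tau\mid\tau S=S\}$ and $S'=\pi^{-1}S$. The renamings that turn $S'$ into $S$ form the coset $G\pi$. A base $\tau S$ determines, and is determined by, the coset $G\tau^{-1}$. Since $\sigma^{-1}$ is distributed as $\sigma$, comparing $P_S$ with $P_{S'}$ amounts to comparing
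\[
P=\text{the distribution of }G\sigma
\qquad\text{and}\qquad
Q=\text{the distribution of }G\pi\sigma .
\]

\section{The Symmetries of a Knowledge Base}

In this section and the next, $G$ is an arbitrary permutation group on $X$. We fix $0<\eps<p<1$ and define $\eta\in(0,0.1)$ by $p=\eps^{1-10\eta}$. We assume that $n$ is large in terms of $\eps$ and $p$. All asymptotic estimates depend on these two constants only.

The following known facts are used. The first two rest on the classification of finite simple groups.

\begin{description}
\item[(F1)] A primitive group of degree $b$ that does not contain $\Alt(b)$ has order less than $50\,b^{\sqrt b}$ \cite{Mar}.
\item[(F2)] A $6$-transitive group of degree $b$ contains $\Alt(b)$ \cite{DM}.
\item[(F3)] A subdirect product of nonabelian finite simple groups is a direct product of full diagonal subgroups, taken over a partition of the factors \cite{Sco}. For $b>6$, every automorphism of $\Alt(b)$ is induced by a permutation of the $b$ points \cite{DM}.
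\end{description}

Let $H$ be the group of permutations that agree on each set of $18$ points with some element of $G$. It contains $G$, and preserves every $G$-invariant relation of arity at most $18$. Permutations outside $H$ are easy to detect.

\begin{lemma}\label{outside}
If $\pi\notin H$, then $\hel(P,Q)=\Omega(1)$.
\end{lemma}

\begin{proof}
There is a tuple $a$ of $18$ distinct points such that $\pi a$ is not in the orbit $O=Ga$. Let $f=1_O-1_{\pi^{-1}O}$ on $X^{18}$, so that $f(a)=1$. For any tuple $b$ we have $\E f(\sigma b)=P(E_b)-Q(E_b)$, where $E_b=\{G\tau\mid\tau b\in O\}$.

Let $U$ be the averaging over one coordinate, and let $N=((1-\eps)I+\eps U)^{\otimes18}$. Its inverse is $((I-\eps U)/(1-\eps))^{\otimes18}$. Thus $f(a)=1$ is a linear combination of the values $Nf(b)\in[-1,1]$. The absolute values of the coefficients sum to $O(1)$, and to $O(1/n)$ on tuples with repeated entries. Hence $|Nf(b)|=\Omega(1)$ for some tuple $b$ of distinct points.

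Condition on which entries of $b$ lie outside $A$. With probability $1-o(1)$ their images under $\sigma$ avoid all entries of $b$. In that case they are, by symmetry, uniformly chosen distinct points outside $b$. So $\E f(\sigma b)=Nf(b)+o(1)$, and (\ref{event}) applies.
\end{proof}

We now divide $X$ into small parts. A \emph{step} of a $G$-orbit is a pair of $G$-invariant partitions of it, one strictly finer than the other, with no invariant partition between them. The parts of the coarser one are \emph{nodes}, and the finer parts inside a node are its \emph{children}. The stabilizer of a node induces a primitive group on its children. The step is \emph{giant} if there are more than $n^{1-\eta}$ children per node and this group contains the alternating group.

An orbit is \emph{crowded} if it has a giant step. In every other orbit we choose a maximally coarse invariant partition whose parts have at most $n^{1-\eta/2}$ points. These parts are the \emph{blocks}.

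The next two lemmas count elements by their support and link alternating actions diagonally. Both techniques are standard; see Kempe, Pyber and Shalev \cite{KPS} for a related use.

\begin{lemma}\label{count}
Let $O$ be an orbit that is not crowded, and let $u\ge1$. Consider the permutations of the blocks of $O$ that are induced by $H$ and whose moved blocks contain exactly $u$ points. There are none if $u<n^{\eta/2}$, and at most $\exp(O(u\,n^{-\eta/2}\log n))$ otherwise.
\end{lemma}

\begin{proof}
At most $n^{2j}$ permutations move exactly $j$ blocks. This proves the claim if blocks have at least $n^{\eta/2}$ points. The claim is trivial if $O$ is one block.

In the remaining case, the blocks are the children of a step whose nodes have more than $n^{1-\eta/2}$ points. There are fewer than $n^{0.1}$ nodes, each with more than $n^{1-\eta}$ children. The stabilizer of a node in $H$ is primitive on its children. If it induced a group containing the alternating group, the stabilizer in $G$ would be $6$-transitive on them, by the definition of $H$. The step would then be giant by (F2). Therefore (F1) applies, and the group $\bar H$ induced by $H$ on the blocks of $O$ has order at most $2^{n^{0.7}}$.

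Fixing a block that can still be moved at least halves a group. Hence some set $\Sigma$ of at most $n^{0.7}$ blocks is fixed only by the identity of $\bar H$. The same holds for each translate of $\Sigma$ under $\bar H$.

Let $h\in\bar H$ move $j\ge1$ blocks. Since $\bar H$ is transitive on more than $n^{0.9}$ blocks, a random translate of $\Sigma$ contains on average at most $jn^{-0.2}$ moved blocks. It always contains one, so $u\ge j\ge n^{0.2}$. By Markov's inequality, some translate contains at most $2jn^{-0.2}$ moved blocks for at least half of the elements that move $j$ blocks. Each element is determined by its action on that translate. Their number is thus at most $2(n^2+1)^{2jn^{-0.2}}$.
\end{proof}

\begin{lemma}\label{cells}
The union of the crowded orbits has two $G$-invariant partitions, into \emph{cells} and into \emph{classes}, with the following properties. Each class is a union of more than $n^{1-\eta}$ cells of equal size. For any three cells of a class, some element of $G$ permutes them cyclically and fixes all other points of $X$.
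\end{lemma}

\begin{proof}
Choose one giant step in each crowded orbit. These steps have fewer than $n^\eta$ nodes in total. Let $L$ be the normal subgroup of $G$ that preserves each of these nodes and fixes all orbits that are not crowded.

The quotient $G/L$ embeds in the product of the symmetric group on the nodes and the groups induced on the other orbits. Each of the latter embeds in an iterated wreath product of the primitive groups of its steps. By (F1), all the factors involved have order at most $\lfloor n^{1-\eta}\rfloor!$. A simple section of $G/L$ is a section of one of them, so it is not $\Alt(b)$ with $b>n^{1-\eta}$.

Hence $L$ acts nontrivially on the children of each chosen node. Being normal, it induces at least the alternating group. Its commutator subgroup $L'$ induces exactly the alternating group.

Apply (F3) to the action of $L'$ on all these children. A class is the union of the nodes of one diagonal factor, that is, of nodes on whose children $L'$ acts with the same kernel. A cell is the union of the children that have the same stabilizer in $L'$. By (F3), a cell contains exactly one child of each node of its class. Both partitions are $G$-invariant because $L'$ is normal in $G$. Cells have fewer than $n^{0.1}$ points, and $L'$ induces every even permutation of the cells of one class while preserving all other cells.

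Choose a prime $r$ between $n^{0.1}$ and $n^{0.2}$. Take an element of $L'$ that induces a given $r$-cycle on the cells of a class and preserves all other cells. Raise it to a power that is divisible by $\lfloor n^{0.1}\rfloor!$ and congruent to $1$ modulo $r$. The result induces the same cycle and fixes every point outside its $r$ cells.

Take two such elements $g_1,g_2$ whose cycles share exactly one cell $c$. Their commutator $g_1g_2g_1^{-1}g_2^{-1}$ permutes $c,g_1c,g_2c$ cyclically and fixes all other points. Conjugation by $L'$ carries these cells to any three cells of the class.
\end{proof}

A \emph{rotation} is any element of $G$ that cyclically permutes three cells of a class and fixes everything else. Rotations generate a normal subgroup $M$ of $G$. A \emph{short tuple} is a tuple of one to nine distinct points of one cell. Its $M$-orbit stays in its class and meets every cell of that class.

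\begin{lemma}\label{local}
Let $y,y'$ be short tuples in the same $M$-orbit, lying in cells $c,c'$, which may be equal. Choose any three other cells of their class. Some element of $M$ maps $y$ to $y'$ and fixes all points outside $c$, $c'$ and the chosen cells.
\end{lemma}

\begin{proof}
Write $y\to z$ if a rotation maps $y$ to $z\ne y$. This relation is $G$-invariant. We first show that $y\to z$ and $y'\to z$ for some $z$, by induction on the number of rotations leading from $y$ to $y'$. This is clear for $y'=y$. Suppose it holds for $y'$, and let $r$ be a rotation. We may assume that $r$ fixes $z$, after moving $z$ to another cell by a rotation that avoids $c$ and $c'$. Then $ry'\to z$, as required.

So there are rotations $r_1,r_2$ with $r_1y=r_2y'=z$. The element $r_2^{-1}r_1$ maps $y$ to $y'$ and involves at most three cells besides $c$ and $c'$. The rotations avoiding $c$ and $c'$ induce all even permutations of the remaining cells of the class. Conjugating by a product of them moves those three cells to the chosen ones.
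\end{proof}

Being short tuples in the same $M$-orbit is a $G$-invariant relation of arity at most $18$. Hence $H$ permutes these orbits. We define two more groups.

\begin{description}
\item[$T$:] the elements of $H$ that preserve every block and every $M$-orbit of short tuples;
\item[$W$:] all permutations of $X$ that preserve every block and every class, and map cells to cells.
\end{description}

They satisfy $M\le T\le W$.

\section{The Detection of Mistakes}

We now fix $\pi\in H\setminus G$. Let $\rho$ be the probability that no element of $G\pi$ fixes a kept set of rate $p$. We assume
\[
\rho\ge\exp(-n^{\eta/5}).
\]
The set $A$ and the renaming $\sigma$ are drawn at rate $\eps$, and $R=X\setminus A$.

The argument has three parts. Two typical renamings that explain the same report lie in the same coset of $W$. This coset singles out a set of trusted names, which often suffices to exclude $G\pi$. Finally, wrong names are so rare in the trusted set that they do not affect the outcome.

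Except with probability $\exp(-\Omega(n))$, we have $|R|\ge\eps n/2$. Given any such $R$, distinct points $a_1,\ldots,a_j$ and points $x_i\ne a_i$ satisfy
\begin{equation}\label{spread}
\Pr[\sigma a_i=x_i\text{ for all }i\mid R]\le(6/(\eps n))^j ,
\end{equation}
because $r!/(r-j)!\ge(r/3)^j$ for $j\le r$.

A \emph{false pair} of a permutation consists of two distinct points of one cell that are sent into a common cell and are not both fixed. We call $\sigma$ \emph{typical} if it meets the following conditions.

\begin{enumerate}
\item It moves at least $\eps n/4$ points.
\item If $h\in H$ moves a block of an orbit $O$, then $h\sigma$ sends fewer points of $O$ into their own block than $\sigma$ does.
\item If $O\ne O'$ are $M$-orbits of points in cells and $|O|=|O'|$, then $|\sigma O\cap O|>|\sigma O\cap O'|$.
\item Fewer than $n^{0.7}$ cells contain a false pair. Each $M$-orbit of short tuples has a member fixed by $\sigma$ in at least $n^{0.7}$ cells.
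\end{enumerate}

\begin{lemma}\label{typical}
The probability that $\sigma$ is not typical is at most $\exp(-n^{\eta/3})=o(\rho)$.
\end{lemma}

\begin{proof}
We bound the probability that each condition fails while $|R|\ge\eps n/2$.

Condition 1. A uniform permutation of $R$ has at least $j$ fixed points with probability at most $1/j!$. Take $j=\lceil|R|/2\rceil$.

Condition 2. Only the action of $h$ on the blocks of $O$ matters. Let $U$ be the union of the moved blocks and $u=|U|$. Points outside $U$ contribute equally for $\sigma$ and $h\sigma$. Inside $U$, every point of $A$ contributes for $\sigma$. There are more than $(1-\eps)u/2$ such points, except with probability $\exp(-\Omega(u))$. A point of $U$ contributes for $h\sigma$ only if $\sigma$ sends it into a prescribed block other than its own. By (\ref{spread}), at least $(1-\eps)u/2$ points do so with probability at most
\[
2^u(6n^{-\eta/2}/\eps)^{(1-\eps)u/2}=\exp(-\Omega(u)).
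\]
By Lemma~\ref{count}, the sum over all orbits and actions is $\exp(-\Omega(n^{\eta/2}))$.

Condition 3. Given $R$, the number $|\sigma O\cap O'|$ is hypergeometric with mean $|R\cap O||R\cap O'|/|R|$. The number $|\sigma O\cap O|-|A\cap O|$ is hypergeometric with mean $|R\cap O|^2/|R|$. By Hoeffding's inequality, both are within $n^{0.6}$ of these means, and $|R\cap O|$ and $|R\cap O'|$ are within $n^{0.6}$ of $\eps|O|$, except with probability $\exp(-\Omega(n^{0.2}))$. Then
\[
|\sigma O\cap O|-|\sigma O\cap O'|\ge(1-\eps)|O|-O(n^{0.6})>0,
\]
since $|O|>n^{0.9}$. There are at most $n^2$ pairs of orbits.

Condition 4. A false pair in a cell of size $t$ is witnessed either by one point moved within its cell, or by two moved points sent into a common cell. There are at most $t^2$ and $t^3n$ such partial maps, respectively. Their bounds (\ref{spread}), summed over all cells, give $O(n^{0.2})$. So $j=\lceil n^{0.7}\rceil$ different cells have witnesses with probability at most $O(n^{0.2})^j/j!\le\exp(-j)$.

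For the second part, select one member of the orbit in each cell of its class. These more than $n^{0.9}$ tuples lie inside $A$ independently, each with probability at least $(1-\eps)^9$. Fewer than $n^{0.7}$ do so with probability $\exp(-\Omega(n^{0.9}))$, and there are $O(n^9)$ orbits.
\end{proof}

\begin{lemma}\label{two}
If $h\in H$ and both $\sigma$ and $h\sigma$ are typical, then $h\in T$.
\end{lemma}

\begin{proof}
If $h$ moved a block, Condition 2 for $\sigma$ and $h$ would contradict Condition 2 for $h\sigma$ and $h^{-1}$.

Let $O$ be an $M$-orbit of points in cells with $hO\ne O$. Condition 3 for $\sigma$ gives
\[
|h\sigma O\cap hO|=|\sigma O\cap O|>|\sigma O\cap h^{-1}O|=|h\sigma O\cap O|,
\]
which contradicts Condition 3 for $h\sigma$.

Let $O$ be an $M$-orbit of short tuples of length at least two. By Condition 4, some $y\in O$ is fixed by $\sigma$ and lies in a cell with no false pair of $h\sigma$. The tuple $h\sigma y=hy$ lies in one cell, so it equals $y$. Since $h$ permutes the $M$-orbits, $hO=O$.
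\end{proof}

A cell with few kept names offers too little evidence to trust any of them. We show that such cells are either rare or dispensable.

A class with cells of size $t$ is \emph{narrow} if $p^t\ge n^{2\eta-1}$, and \emph{wide} otherwise. For $B\subseteq X$, let $B^\circ$ result from deleting $B\cap c$ for every cell $c$ of a narrow class such that $|B\cap c|\le9$. The map $B\mapsto B^\circ$ is monotone. A set is \emph{decisive} if no element of $G\pi\cap T$ fixes it.

\begin{lemma}\label{drop}
Suppose that no element of $G\pi$ fixes $B$, and that $B$ misses at least five cells of each narrow class. Then $B^\circ$ is decisive.
\end{lemma}

\begin{proof}
Suppose that an element of $G\pi\cap T$ fixes $B^\circ$. We restore the deleted parts one at a time, keeping such an element.

Let $h\in G\pi\cap T$ fix the current set $B'$, and let the short tuple $y$ list the next part $B\cap c$. The cell $c$ misses $B'$, hence so does $hc$. The tuple $hy$ is in the $M$-orbit of $y$. By Lemma~\ref{local}, some $g\in M$ maps $hy$ to $y$ and involves only $c$, $hc$ and three cells that miss $B$. Then $gh\in G\pi\cap T$ fixes both $B'$ and $y$. In the end an element of $G\pi$ fixes $B$, a contradiction.
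\end{proof}

To \emph{thin} a set is to delete each point independently with probability $\theta=(p-\eps)/(1-\eps)$. A set is \emph{robust} if its thinning is decisive with probability at least $\rho/4$. Supersets of robust sets are robust.

A \emph{bundle} of $\sigma$ is a nonempty set $c\cap\sigma^{-1}d$, where $c$ and $d$ are cells. It is \emph{stray} if $c\ne d$, and \emph{large} if it has at least ten points. We call $\sigma$ \emph{plain} if each stray bundle has at most two points.

The \emph{trusted set} of $\sigma$ consists of the points that $\sigma$ sends into their own block and the points of large bundles. The bundles and the trusted set depend only on the coset $W\sigma$, although being stray does not. A coset $W\sigma$ is \emph{good} if it contains a plain permutation and its trusted set is robust. Let $\mu$ be the probability that $W\sigma$ is good.

\begin{lemma}\label{good}
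$\mu\ge\rho/5$.
\end{lemma}

\begin{proof}
The thinning $A'$ of $A$ is a kept set of rate $p$. In each narrow class, the number of cells it misses is binomial with mean at least $n^\eta$. So it misses five in every narrow class, except with probability $\exp(-\Omega(n^\eta))=o(\rho)$. By Lemma~\ref{drop}, $(A')^\circ$ is decisive with probability at least $\rho/2$.

This set is contained in $A^\circ\cap A'$, which is a thinning of $A^\circ$. Sets $A^\circ$ that are not robust contribute at most $\rho/4$. Hence $A^\circ$ is robust with probability at least $\rho/4$.

A cell of size $t$ in a wide class has $\eps^t<n^{-(1-2\eta)/(1-10\eta)}\le n^{-1-8\eta}$. It contains at most nine points of $A$ with probability at most $t^9\eps^{t-9}=o(1/n)$. So, with probability $1-o(1)$, all such cells contain at least ten points of $A$. In that case the trusted set contains $A^\circ$.

This event and the robustness of $A^\circ$ are both increasing in $A$. By Harris's inequality they hold together with probability at least $(1-o(1))\rho/4$. Finally, given any $A$ with $|R|\ge\eps n/2$, bound (\ref{spread}) shows that $\sigma$ fails to be plain with probability at most $(n^{1.2})^2(6/(\eps n))^3=o(1)$.
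\end{proof}

Good cosets may be very unlikely, so the mistakes in the trusted set have to be bounded conditionally on each of them.

\begin{lemma}\label{switch}
There is $q=O(n^{-\eta/2})$ such that the following hold conditionally on $\sigma\in\Gamma$, for every good coset $\Gamma$.
\begin{enumerate}
\item The probability that $\sigma$ is typical and has a large stray bundle is at most $n^{-2}$.
\item For every subset $J$ of the trusted set, the probability that $\sigma$ is typical, has no large stray bundle, and moves all points of $J$ is at most $q^{|J|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A permutation that moves $k$ points has probability $w_k=\eps^k\,\E[1/(k+Z)!]$, where $Z$ is binomial with parameters $n-k$ and $\eps$. The formula for $w_{k-1}$ has one more trial. Retaining only the case in which it fails gives
\[
w_{k-1}\ge\eps^{k-1}(1-\eps)\,\E[1/(k-1+Z)!]\ge(1-\eps)k\,w_k .
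\]
Let $\alpha=\eps(1-\eps)/12$. By Condition 1, if $\sigma$ is typical and $\sigma^*$ has at least $j$ more fixed points, then
\begin{equation}\label{gain}
\Pr[\sigma]\le(\alpha n)^{-j}\Pr[\sigma^*].
\end{equation}

For the first claim, let $\sigma_0\in\Gamma$ be plain. Let $Y$ be a bundle of $j\ge10$ points in a cell $c$, so that $\sigma_0Y\subseteq c$. Suppose that a typical $\sigma=w\sigma_0$, with $w\in W$, sends $Y$ into $d=wc\ne c$. Extend $\sigma|_Y$ to a bijection from $c$ to $d$, by a rule that depends only on $\sigma|_Y$. Let $\beta\in W$ exchange $c$ and $d$ along this bijection. Then $\beta\sigma\in\Gamma$ fixes $Y$.

A point fixed by $\sigma$ but not by $\beta\sigma$ lies in
\[
c\cap\sigma^{-1}c=c\cap\sigma_0^{-1}(w^{-1}c)
\qquad\text{or in}\qquad
d\cap\sigma^{-1}d=d\cap\sigma_0^{-1}c .
\]
Each of these sets is empty or a stray bundle of $\sigma_0$. So $\beta\sigma$ has at least $j-4$ more fixed points than $\sigma$. Moreover, $\sigma$ is determined by $\beta\sigma$ and $\sigma|_Y$, and there are at most $n^{1+0.1j}$ choices for $\sigma|_Y$. By (\ref{gain}), the conditional probability of all such $\sigma$ is at most $n^{1+0.1j}(\alpha n)^{4-j}\le n^{-3}$. There are at most $n$ bundles.

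For the second claim, $\sigma$ sends each point of $J$ into its own block or cell. There are thus at most $n^{(1-\eta/2)|J|}$ choices for $\sigma|_J$. For each choice, select a permutation $\beta$ of $J\cup\sigma J$ that preserves all blocks and cells and satisfies $\beta\sigma a=a$ for $a\in J$. All points of $J\cup\sigma J$ are moved by $\sigma$. Hence $\beta\sigma\in\Gamma$ fixes $J$ and every point fixed by $\sigma$. Again $\sigma$ is determined by $\beta\sigma$ and $\sigma|_J$, and (\ref{gain}) gives the claim with $q=n^{-\eta/2}/\alpha$.
\end{proof}

The last ingredient is the theorem of Park and Pham \cite[Theorem 1.1]{PP}, in the following form.

\begin{description}
\item[(F4)] There is an absolute constant $C_0$ with this property. Let $\mathcal F$ be an upward closed family of subsets of a set of at most $n$ points. Suppose that a random subset, containing each point independently with probability $r\in(0,1)$, is in $\mathcal F$ with probability less than $1/2$. Then there is a family $\mathcal J$ such that each member of $\mathcal F$ contains a member of $\mathcal J$ and $\sum_{J\in\mathcal J}(r/(C_0\log n))^{|J|}\le1/2$.
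\end{description}

\begin{theorem}\label{coset}
For all $0<\eps<p<1$ there are $\kappa,\gamma>0$ such that the following holds for all sufficiently large $n$. Let $G$ be any permutation group on $n$ points, and $\pi\notin G$ a permutation of them. Let $\rho$ be the probability that no element of $G\pi$ fixes a kept set of rate $p$. If $\rho\ge\exp(-n^\kappa)$, then the distributions $P$ of $G\sigma$ and $Q$ of $G\pi\sigma$ at rate $\eps$ satisfy
\[
\hel(P,Q)\ge\gamma\rho .
\]
\end{theorem}

\begin{proof}
Take $\kappa=\eta/5$. By Lemma~\ref{outside} we may assume $\pi\in H$.

Let $\Gamma$ be a good coset with trusted set $B$. Let $\mathcal F$ consist of the sets $D\subseteq B$ such that $B\setminus D$ is not decisive. This family is upward closed. Put $k=\lceil\log_2(4/\rho)\rceil+1=O(n^{\eta/5})$.

The union of $k$ independent random subsets of $B$ of density $\theta/k$ has density at most $\theta$. Since $B$ is robust, the union lies outside $\mathcal F$ with probability at least $\rho/4$, and then so do all $k$ subsets. One subset therefore lies outside $\mathcal F$ with probability at least $(\rho/4)^{1/k}>1/2$. By (F4), there is a family $\mathcal J_\Gamma$ such that each member of $\mathcal F$ contains one of its members and
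\[
\sum_{J\in\mathcal J_\Gamma}x^{|J|}\le\tfrac12,
\qquad\text{where } x=\frac{\theta}{C_0k\log n}.
\]
In particular, the members of $\mathcal J_\Gamma$ are nonempty.

Call a permutation \emph{safe} if it is typical, lies in a good coset $\Gamma$, and moves fewer than half of the points of each $J\in\mathcal J_\Gamma$. We have $\sqrt q/x=O(n^{-\eta/20}\log n)=o(1)$. By Lemma~\ref{switch}, given that $\sigma$ is in a good coset $\Gamma$, the probability that it is typical but not safe is at most
\[
n^{-2}+\sum_{J\in\mathcal J_\Gamma}2^{|J|}q^{|J|/2}
\le n^{-2}+\frac{2\sqrt q}{x}\sum_{J\in\mathcal J_\Gamma}x^{|J|}=o(1).
\]
Let $E=\{G\tau\mid\tau\text{ is safe}\}$. With Lemmas~\ref{typical} and~\ref{good}, this gives $P(E)\ge(1-o(1))\mu$.

Now suppose that $\sigma$ is typical and $G\pi\sigma\in E$. Then $h\sigma$ is safe for some $h\in G\pi\subseteq H$. By Lemma~\ref{two}, $h\in T\le W$. So $\sigma$ and $h\sigma$ lie in the same good coset $\Gamma$.

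We claim that $\sigma$ is not safe. Otherwise, the set $D$ of trusted points moved by $\sigma$ or by $h\sigma$ contains no member of $\mathcal J_\Gamma$, because each of the two moves fewer than half of that member. Hence $B\setminus D$ is decisive. But it is fixed by $\sigma$ and $h\sigma$, and therefore by $h\in G\pi\cap T$, a contradiction.

Thus $G\pi\sigma\in E$ only if $\sigma$ is not typical, or is a typical but unsafe member of a good coset. So $Q(E)=o(\mu)$. By (\ref{event}) and Lemma~\ref{good}, $\hel(P,Q)\ge(\frac12-o(1))\mu\ge\rho/11$.
\end{proof}

\section{Recovery Results}

We return to knowledge bases, beginning with arbitrary ones.

\begin{theorem}\label{main}
For all $0<\eps<p<1$ there are $\kappa,C>0$ such that the following holds for every base $S$ with $\sep_p(S)\ge\exp(-n^\kappa)$ and every $\delta\in(0,1)$. Given at least
\[
C\,\frac{n\log n+\log(1/\delta)}{\sep_p(S)}
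\]
sources of rate $\eps$, all holding $S$, the likelihood merging operator returns $S$ with probability at least $1-\delta$. In particular, every base with $m^*_p(S)\le\frac13\exp(n^\kappa)$ satisfies
\[
m^*_\eps(S)\le m_\eps(S)\le O(n\log n)\cdot m^*_p(S).
\]
\end{theorem}

\begin{proof}
For large $n$, Theorem~\ref{coset} gives $\hel(P_S,P_{S'})\ge\gamma\,\sep_p(S)$ for every $S'\ne S$ isomorphic to $S$, and Lemma~\ref{ml} applies. The finitely many other values of $n$ are covered by the last claim of that lemma, after increasing $C$. The final statement follows from Lemma~\ref{easy}, which gives $1/\sep_p(S)\le3m^*_p(S)$.
\end{proof}

We next bound $\sep_p$ for sets of clauses. The clauses may be long, and equivalent sets may look very different, so we use a random clause whose distribution depends only on the models. The analytic step is the one used for lossy population recovery by Moitra and Saks \cite{MS} and sharpened by Polyanskiy, Suresh and Wu \cite{PSW}.

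\begin{lemma}\label{clauses}
Let $a\ge1$ and $p=a/(1+a)$. If $S$ has a CNF with at most $s\ge1$ clauses or a DNF with at most $s$ terms, then $\sep_p(S)\ge(2s)^{-a}$.
\end{lemma}

\begin{proof}
Negation does not affect separation, so we consider a CNF. Let $S'\ne S$ be isomorphic to $S$, and let $\rho=\sep_p(S,S')$. The two bases have equally many models, so some model $I$ of $S'$ falsifies $S$.

Choose uniformly a CNF of $S$ over $X$ with the fewest clauses, and then a uniform clause $D$ of it. Choose $D'$ from $S'$ in the same way. Let $\ell_A(D)$ count the literals of $D$ that are true in $I$ and have their variable in $A$. Define
\[
f_A(z)=\E z^{\ell_A(D)}-\E z^{\ell_A(D')},\qquad f=f_X .
\]
These polynomials are bounded by $2$ on the closed unit disk. Also $f(0)\ge1/s$, since $I$ falsifies a clause in each CNF of $S$ and none in a CNF of $S'$.

If $S=\tau S'$ and $\tau$ fixes $A$, then $\tau D'$ is distributed as $D$ and $\ell_A(\tau D')=\ell_A(D')$. So $f_A=0$ unless $A$ separates. Averaging over a kept set of rate $p$ gives
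\[
|f(p+(1-p)z)|=|\E_Af_A(z)|\le2\rho\qquad\text{for }|z|\le1 .
\]

The map $\zeta\mapsto(\zeta-1)/(\zeta+1)$ sends the strip $0\le\operatorname{Re}\zeta\le a$ into the closed unit disk. It sends $1$ to $0$, and the line $\operatorname{Re}\zeta=a$ into the circle of centre $p$ and radius $1-p$. Hadamard's three-lines theorem yields
\[
1/s\le f(0)\le2^{1-1/a}(2\rho)^{1/a}=2\rho^{1/a}.\qedhere
\]
\end{proof}

\begin{theorem}\label{cnf}
Fix $\eps\in(0,1)$ and $a\ge1$ with $a>\eps/(1-\eps)$. There are $\kappa,C>0$ such that the following holds for every $\delta\in(0,1)$ and $1\le s\le\exp(n^\kappa)$. Let $S_1,\ldots,S_k$ be pairwise non-isomorphic bases, each having a CNF with at most $s$ clauses or a DNF with at most $s$ terms. Suppose that every source has rate $\eps$ and holds one of them, and that each is held by at least
\[
C\,s^a\big(n\log n+\log(k/\delta)\big)
\]
sources. Then the likelihood merging operator returns $S_1\wedge\cdots\wedge S_k$ with probability at least $1-\delta$.
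\end{theorem}

\begin{proof}
The isomorphism classes of reports are exactly the groups of sources that hold the same base. Let $p=a/(1+a)>\eps$, and take for $\kappa$ half the constant of Theorem~\ref{main}. For large $n$, Lemma~\ref{clauses} shows that each $S_i$ meets the hypothesis of that theorem. Apply it to each class, with $\delta/k$ in place of $\delta$. Small $n$ are again covered by Lemma~\ref{ml}.
\end{proof}

For $\eps<1/2$ we can take $a=1$. The operator is not told $k$, $s$, or which source holds which base.

The last theorem shows that depth two is the limit of polynomial recovery, and that the exponent $a$ must grow as $\eps$ approaches one. It also shows why it matters that $p$ can be arbitrarily close to $\eps$ in Theorem~\ref{main}: the number of sources can jump at any prescribed rate.

\begin{theorem}\label{lower}
For each fixed $\eps\in(0,1)$ there are sequences of
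\begin{enumerate}
\item formulae of size $O(n^2)$ with $m_\eps=\exp(\Omega(n))$;
\item polynomial-size formulae of depth three with $m_\eps=n^{\Omega(\log n)}$;
\item CNFs with at most $n$ clauses and $m_\eps\ge\frac13n^{\log_2(1/(1-\eps^2))}$.
\end{enumerate}
Moreover, for each $\eps_0\in(0,1)$ there is a sequence of polynomial-size formulae with $m_\eps=O(n\log n)$ for every fixed $\eps<\eps_0$, and $m_\eps=\exp(n^{\Omega(1)})$ for every fixed $\eps>\eps_0$.
\end{theorem}

\begin{proof}
We generalize Example~\ref{panel}. For $g\ge3$, $w\ge1$ and $2gw\le n$, let
\[
S=\bigwedge_{i\le g,\;j\le w}\big((x_{ij}\equiv x_{i1})\wedge(y_{ij}\equiv\neg x_{i1})\big)\;\wedge\;\neg(x_{11}\oplus\cdots\oplus x_{g1}).
\]
Row $i$ consists of the $2w$ variables with first index $i$. Let $S'$ be the same formula with the opposite parity.

Exchanging each $x_{ij}$ with $y_{ij}$ in any one row turns $S'$ into $S$. So a set that misses a row does not separate them. If a set meets every row, choose one of its variables in each. Then $S$ and $S'$ force opposite parities on these variables, and the set separates. Hence $\sep_p(S,S')=(1-p^{2w})^g$, and Lemma~\ref{easy} gives
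\[
m_\eps(S)\ge\tfrac13(1-\eps^{2w})^{-g}.
\]

For the three numbered claims take $w=1$. The parity of $g$ variables has a formula of size $O(g^2)$, a depth-three formula of size $2^{O(\sqrt g)}$ with a conjunction at the top, and a CNF with $2^{g-1}$ clauses. The claims follow with $g=\lfloor n/2\rfloor$, with $g=\lfloor\log_2n\rfloor^2$, and with $n=2^g\ge16$, respectively.

For the last claim take $g=\lceil\eps_0^{-2w}\rceil$ and $n=2gw$, and let $w$ grow. If $\eps>\eps_0$, the lower bound is at least $\frac13\exp((\eps/\eps_0)^{2w})=\exp(n^{\Omega(1)})$.

If $\eps<\eps_0$, choose $p$ between them, so that $\sep_p(S,S')\to1$. An isomorphic base that entails the same two-literal clauses as $S$ has the same rows and the same equivalences within them. It is therefore $S$ or $S'$. Every other isomorphic base is separated from $S$ by a set of two variables. Hence $\sep_p(S)\ge(1-p)^2$ for large $w$, and Theorem~\ref{main} applies.
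\end{proof}

\section{Conclusions}

Merging by correcting mistakes can be both sound and complete, with high probability, when the mistakes are random shuffles of names. For a common base, the number of sources is governed by the probability that the unshuffled names separate it from its renamings. This holds up to a factor $n\log n$ and an arbitrarily small change of rate, as long as that probability is at least $\exp(-n^\kappa)$. For CNFs and DNFs of polynomial size, the number is polynomial at every constant rate below one.

Theorem~\ref{coset} does not mention logic. Theorem~\ref{main} therefore carries over to other objects whose symbols can be permuted, such as first-order theories with shuffled constants.

Several questions are not settled here. Theorem~\ref{cnf} excludes sources that hold different but isomorphic bases, since their reports form a mixture. We do not know whether a polynomial comparison holds with $p=\eps$. We have given no efficient algorithm for the operator, which already has to test formulae for isomorphism. Finally, the mistakes of generalization and particularization in \cite{Lib} do not keep a report isomorphic to its base, and need a different analysis.

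\end{document}
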